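# Learning Morphology – Hardness from a Single Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Itai proved that it is NP-complete to decide whether two homomorphisms can fit the same examples and yet differ on a given word, even when the output alphabet has one letter. We give a short proof that assumes only the NP-completeness of satisfiability. It uses one example per variable and one per clause, and its correctness is read off a single equation. The same examples also yield Itai's second theorem, on learning transducers, without recourse to Gold's theorem.

## 1 Introduction

When morphemes are joined into a word their spelling may change, as when *happy* and *ness* become *happiness*. Koskenniemi [11] described such changes by finite state transducers, and Itai [9] asked how hard it is to learn the transducer from examples.

His main result concerns the simplest transducers, the homomorphisms into a one letter alphabet. By solving linear equations, a student can learn such a homomorphism in polynomial time, with no more errors than there are input letters. Nevertheless, it is NP-complete to decide whether the examples seen so far leave the next answer open. This is Theorem 1 of [9], and our purpose is to simplify its proof.

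The only earlier proof we know is Itai's. He writes an instance of 3-Exact Cover as a set of examples, and adds a letter that supplies one exceptional solution. The other solutions are the exact covers, so the combinatorial work is left to the NP-completeness of 3-Exact Cover. The standard proof of that fact [6] passes from satisfiability through 3-satisfiability and 3-dimensional matching. We go directly from satisfiability, by an argument shorter than the last step of this chain alone.

Some of the ingredients are old. Querying a distinguished letter, one of whose images is always available, is Itai's idea. Complementary unknowns for the literals and slack unknowns for the clauses are familiar from the textbook reduction to Subset Sum [3]. Angluin [1] used them, as lengths of words, to show that membership in pattern languages is NP-complete; see also Ehrenfeucht and Rozenberg [5] for the hardness of finding a homomorphism between two words. Our contribution is to make the queried letter a slack *shared by all the clauses*. The length of its image is then a lower bound on the number of true literals in every clause, and it can be positive exactly when the formula is satisfiable.

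Itai derived his second theorem, on general transducers, from Gold's theorem on inferring automata [7]. Later work includes a short reduction from graph coloring to automaton inference by Zhang [13], its extension by Dumitru, Yoshinaka and Shinohara [4], and a hardness proof for three-state letter-to-letter transducers by Hamza and Kunčak [8]. In Itai's model a transducer may erase letters, and our examples show that one state is then enough for hardness.

Section 2 fixes the definitions. Section 3 proves the main theorem, Section 4 treats transducers, and Section 5 concludes.

## 2 The Model

### 2.1 Transducers and Homomorphisms

Let $\Sigma$ and $\Gamma$ be finite nonempty alphabets. As in [9], they are part of the input of each decision problem. We write $\varepsilon$ for the empty word and $|w|$ for the length of $w$.

A *transducer* has a finite set of states $Q$, an initial state $q_0$, and a finite set of transitions $\delta \subseteq Q\times\Sigma\times\Gamma^*\times Q$. It *transforms* $c_1\cdots c_t$ to $u_1\cdots u_t$ if there are states $q_1,\dots,q_t$ with $(q_{i-1},c_i,u_i,q_i)\in\delta$ for all $i$. It is *deterministic* if each state has at most one transition on each input letter.

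A *homomorphism* $h$ assigns a word $h(c)\in\Gamma^*$ to each $c\in\Sigma$, and maps $c_1\cdots c_t$ to $h(c_1)\cdots h(c_t)$. It is thus a deterministic transducer with one state. We say that $h$ *erases* $c$ if $h(c)=\varepsilon$.

### 2.2 The Bounded Error Model

In Littlestone's model [12] the student is shown words one at a time, predicts the image of each, and is then told the correct image. An *example* is a pair $(v,w)\in\Sigma^*\times\Gamma^*$, and $h$ is *consistent* with it if $h(v)=w$. The teacher can force an error on the next word precisely when two homomorphisms consistent with the past examples differ on that word.

## 3 Learning Homomorphisms

### 3.1 Learning within the Minimum Number of Errors

Itai's decision problem is the following.

TWO HOMOMORPHISMS
INPUT: Examples $(v_1,w_1),\dots,(v_N,w_N)$ and a query word $v\in\Sigma^*$.
QUESTION: Are there homomorphisms $h_1,h_2$, both consistent with all the examples, such that $h_1(v)\ne h_2(v)$?

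The one result we quote is Cook's theorem [2], in the form stated by Karp [10]: it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.

**Theorem 1** (Itai): *TWO HOMOMORPHISMS is NP-complete, and remains so when $\Gamma=\{a\}$.*

**Proof:** Let $\varphi$ be a formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. The input letters are the $2n$ literals and new letters $z,s_1,\dots,s_m$. Regard each clause as the word listing its literals. The query is $z$, and the examples, which take polynomial time to write down, are

$$(x_i\bar x_i,\ a)\quad (1\le i\le n),\qquad\qquad (z\,s_j\,C_j,\ a^{|C_j|})\quad (1\le j\le m). \tag{1}$$

The first $n$ examples say that $h$ erases one literal of each pair and sends the other to $a$. Calling the erased literals *true*, we see that these choices are just the truth assignments. Now $|h(C_j)|$ counts the false literals of $C_j$, so the example for $C_j$ says that

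$$|h(z)|+|h(s_j)|\ =\ \text{the number of true literals in } C_j. \tag{2}$$

The letter $s_j$ occurs in no other example. Hence a consistent $h$ with $h(z)=a^r$ exists if and only if some assignment makes at least $r$ literals true in every clause. This always holds for $r=0$, and it holds for some $r\ge1$ if and only if $\varphi$ is satisfiable. So $z$ has two possible images exactly when $\varphi$ is satisfiable, which proves NP-hardness.

For membership in NP, with any $\Gamma$, guess $h_1,h_2$ and check them. Short guesses suffice. If a letter occurs in some $v_i$, its image is a factor of $w_i$. All other letters may be erased, unless one of them, say $c$, occurs in the query. In that case let $h_1$ be a consistent homomorphism that erases them all, and obtain $h_2$ from it by sending $c$ to a single letter. Then $|h_2(v)|>|h_1(v)|$. □

**Example 1:** *The formula $(x\vee y)\wedge\bar x$ gives the examples*

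$$(x\bar x,\,a),\quad (y\bar y,\,a),\quad (zs_1xy,\,aa),\quad (zs_2\bar x,\,a).$$

*Its satisfying assignment erases $\bar x$ and $y$, which leaves one $a$ to be supplied in each of the last two examples. Either $z$ supplies both, or $s_1$ and $s_2$ do. If the clause $\bar y$ is added, then under every assignment some clause has no true literal, and $z$ must be erased.*

### 3.2 Discussion

The proof needs no intermediate problem and no bound on the size of the clauses. It also needs no exceptional solution: every consistent homomorphism comes from a truth assignment, so equation (2) settles both directions of the reduction at once.

The same equation shows why the student who solves linear equations escapes the hardness. Adding 1 to $|h(z)|$ and subtracting 1 from every $|h(s_j)|$ preserves all the equations. This student therefore always regards $h(z)$ as unknown, and allows itself an error on $z$. Only the fact that lengths are nonnegative integers can determine $h(z)$, and to recognize that it does so is to recognize that $\varphi$ is unsatisfiable.

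## 4 Learning Transducers

Theorem 2 of [9] concerns learning a transducer from positive and negative examples. The decision problem is not spelled out there. Its proof bounds the number of states, and presents both kinds of example as pairs that a deterministic transducer must produce. We cover that formulation, as well as the one in which a negative example is a forbidden pair.

CONSISTENT TRANSDUCER
INPUT: Finite sets $P,R\subseteq\Sigma^*\times\Gamma^*$ and an integer $K\ge1$.
QUESTION: Is there a transducer with at most $K$ states that transforms $v$ to $w$ for every $(v,w)\in P$, and for no $(v,w)\in R$?

**Theorem 2:** *CONSISTENT TRANSDUCER is NP-complete, whether or not the transducer is required to be deterministic. It remains so for $K=1$ and $\Gamma=\{a\}$. In the deterministic case one may also take $R=\emptyset$.*

**Proof:** Let $K=1$. Let $P$ consist of the examples (1) and $(z,a)$, and let $R$ consist of $(z,\varepsilon)$ and all the pairs $(x_i\bar x_i,\varepsilon)$. If $\varphi$ is satisfiable, the proof of Theorem 1 gives a homomorphism consistent with (1) that has $h(z)=a$, and this is a solution.

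Conversely, let $M$ be a solution, and call a literal true if $M$ has a transition that erases it. Since $M$ has one state and avoids $R$, it cannot erase $z$, and no two complementary literals are true. When $M$ transforms $zs_jC_j$ to $a^{|C_j|}$, the letter $z$ produces at least one $a$, so some literal of $C_j$ is erased. Any assignment extending the true literals therefore satisfies $\varphi$.

A deterministic transducer that produces $P$ avoids $R$ automatically, because $P$ assigns the output $a$ to every input word of $R$. In that case $R$ may be dropped.

For membership in NP, take a solution and choose one run for each pair of $P$. Delete the transitions and the noninitial states that these runs do not use. What remains is a solution of polynomial size, and it is deterministic if the original was. Whether it transforms $v$ to $w$ can be checked in polynomial time, by reachability on the triples (state, position in $v$, position in $w$). □

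## 5 Conclusions

Both NP-completeness theorems of [9] follow from Cook's theorem through the one set of examples (1). Neither exact covers nor the inference of automata is needed.

As in Itai's proof of Theorem 1, the input alphabet grows with the instance. For that theorem this is unavoidable unless P = NP: when $\Sigma$ is fixed, the guesses in the proof of membership can all be tried in polynomial time. Hardness for transducers over a fixed alphabet, with a growing number of states, is a separate refinement, for which we refer to [4, 7, 8].
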